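# Keeping Reputations Accurate with Bounded Rewards: Open versus Confidential Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller's quality follows a known finite Markov chain, changing with probability of order $\varepsilon$ per transaction. One-time buyers can evaluate her at a hidden cost, and their rewards are bounded. We find the smallest long-run error of a posted reputation, up to a factor of order $\log(1/\varepsilon)$, whenever some buyers' costs are low enough for evaluation to begin. Suppose each evaluation costs a small fraction $\delta$ of the largest reward. If all the system's messages are public, the best error remains $\delta/2+O(\delta^2)$ as $\varepsilon\to0$. If the system can invite raters privately, the best error is of order $\sqrt{\delta\varepsilon}$. The mechanism that achieves this uses only buyers' reports and balances the budget. Its outcome is unique once an initial panel of raters behaves as prescribed.

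## 1 Introduction

A reputation is perishable. Restaurants change chefs, merchants change suppliers, and a rating that was right last year may be wrong today. A reputation system must therefore keep persuading buyers to examine sellers about whom a great deal is already known.

Miller, Resnick, and Zeckhauser (2002, hereafter MRZ) show how to pay for unverifiable feedback. Each buyer is scored on how well his report predicts another's, and the scores are scaled up to cover the cost of effort. They favor sequential reporting, which lets later buyers use earlier ratings. They also observe that scoring rules factor out public information, so that ratings need not suffer from herding.

That argument places no limit on the scale of payments. With a limit, the system's success works against it. A buyer who reads an accurate reputation can predict other ratings without examining anything. This paper asks how accurate a reputation can remain, over all mechanisms, when rewards are bounded and quality keeps changing.

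We assume finitely many quality levels and a known Markov chain in which every change has probability of order $\varepsilon$ per date. One risk-neutral buyer arrives at each date, and the seller is not strategic. Let $F(x)$ be the fraction of buyers whose evaluation cost is at most $x$ times the largest reward, and let $y(x)=\varepsilon/F(x)$. Call a mechanism *open* if every message it sends is public. Our main result is that, up to a factor of order $\log(1/\varepsilon)$, the least attainable error is

$$\inf_x\,\big[\,x+y(x)\,\big]\ \text{ for open mechanisms},\qquad \inf_x\,\big[\sqrt{x\,y(x)}+y(x)\,\big]\ \text{ with private messages}.$$

The second formula requires that $\varepsilon$ be small and that some buyers be willing to evaluate a seller who has no record.

The difference is starkest when all buyers have the same small cost $\delta$. The best open mechanism then has error $\delta/2+O(\delta^2)$ in the limit of slow change. Delaying the ratings, garbling them, or paying raters against the truth cannot remove this floor. Private invitations reduce the error to order $\sqrt{\delta\varepsilon}$, and no mechanism does better. For fixed $\delta$, error plus evaluation effort is then within a constant factor of what a planner with obedient buyers could achieve.

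The mechanism rests on a simple idea. When the center privately discovers a change, it holds the news briefly and meanwhile invites many more buyers. An invitation thus becomes evidence that the reputation may be stale. The reputation is almost always right, yet every invited buyer has good reason to doubt it.

Section 2 reviews earlier work. Section 3 proves the limits and constructs the mechanisms. Section 4 examines other remedies, and Section 5 concludes.

## 2 Costly Feedback about Changing Sellers

Later research on peer prediction has lowered its cost (Jurca and Faltings, 2006) and reduced what the center must know (Prelec, 2004; Dasgupta and Ghosh, 2013; Kong, 2020). Li et al. (2022) optimize bounded scoring rules for effort, and the first step of our Lemma 3 is a problem of their kind. These papers take the rater's prior as given. In a reputation system the prior is the system's own output.

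The resulting tension is that of Grossman and Stiglitz (1980). Moscarini, Ottaviani, and Smith (1998) study social learning about a changing state. The closest predecessor of our negative result is Lévy, Pęski, and Vieille (2022). Their agents sample past actions and may buy signals, and welfare typically stays away from efficiency even as the state becomes persistent. They do not design payments or disclosure. Our floor holds for every bounded payment scheme and every public disclosure policy. Strulovici (2020) identifies a different obstacle to sequential investigation, the exhaustion of evidence, which does not arise here.

A related difficulty is that of paying someone to watch for rare errors (Bastani and Cachon, 2025). The known remedy is to plant cases whose answers the principal knows (Rahman, 2012; Yin, Su, and Li, 2026). Our center cannot alter the seller's quality or observe it. It must find real changes through the raters whom it is trying to motivate.

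Several ingredients of our mechanism have precedents. Kremer, Mansour, and Perry (2014) and Che and Hörner (2018) hide exploratory recommendations among well-founded ones. Gershkov and Szentes (2009) conceal an expert's place in a sequence. Glazer, Kremer, and Perry (2015) manage disclosure to sustain costly investigation, and Ely (2017) uses delay to manage beliefs about a changing state. Incentives pass along hierarchies or chains of evaluators in de Alfaro et al. (2016) and Ichihashi, Li, and Zou (2024). Banerjee and Veeravalli (2012) study change detection with costly observations and no incentive problem. To our knowledge, the optimal accuracy of a reputation system under bounded rewards has not been determined before, with or without private messages.

## 3 Mechanisms for Keeping Reputations Accurate

We first bound the accuracy of all mechanisms. We then build mechanisms that meet the bounds using only buyers' reports.

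### Formulation

The seller has one of $T\ge2$ types. Her type $\theta_n$ at date $n=0,1,\dots$ is a Markov chain with transition matrix $P=I+\varepsilon Q$, where $0<\varepsilon\le1/4$. The matrix $Q$ has zero row sums, off-diagonal entries at least $q>0$, and diagonal entries at least $-1$. Thus the type changes with probability at most $\varepsilon$ per date. The chain starts from its stationary distribution $p$.

Buyer $n\ge1$ appears at date $n$ only. His private cost $c_n\ge0$ has distribution function $F$ and is independent of everything else. If he incurs it, we say that he *works*, and he observes a signal drawn from a distribution $f_{\theta_n}$ on a finite set $S$. Otherwise he observes nothing. Effort is hidden, and signals are independent given the types.

The distributions $f_t$ are distinct and have full support. We also assume that the likelihood vectors $(f_t(s))_t$, for $s\in S$, and the constant vector are pairwise non-proportional. This generic condition says that different signals, and the absence of a signal, lead to different beliefs.

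The center knows these primitives and commits to a mechanism. Date $n$ proceeds as follows.

1. The center posts a public message. It includes a *reputation* $g_n$, which is a distribution on $S$. The center may also send a private message to buyer $n$.
2. The buyer sees all public messages so far and his own private message. He decides whether to work.
3. He sends an announcement, which only the center sees.

Messages depend on earlier announcements and on the center's private randomization. A mechanism is *open* if it sends no private messages. An open mechanism may still withhold or garble announcements.

Each buyer receives a reward in $[0,1]$, which may depend on all messages and announcements, past and future. Costs are therefore measured in units of the largest reward. He may also pay a charge that is determined before he acts and disclosed to him afterward. Payments are private. Buyers maximize expected payment net of cost, and the solution concept is Bayesian Nash equilibrium.

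Let $d$ denote total variation distance. The *error* of an equilibrium is

$$e=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N e_n,\qquad e_n=E\,d(g_n,f_{\theta_n}).$$

With binary signals, this is the average gap between the posted and the true probability of a good experience.

For a belief $\mu$ about the type, the smallest expected error of any forecast is

$$J(\mu)=\min_g\sum_u\mu_u\,d(g,f_u).$$

The function $J$ is continuous and concave, and $J(p)>0$. Let $\mu_n$ be buyer $n$'s belief about $\theta_n$ before he decides whether to work. Since he sees $g_n$, we have $EJ(\mu_n)\le e_n$.

Finally, put $y(x)=\varepsilon/F(x)$, which may be infinite, and define

$$B_{\rm open}=\min\Big\{1,\inf_{0<x\le1}[x+y(x)]\Big\},\qquad B_{\rm conf}=\min\Big\{1,\inf_{0<x\le1}\big[\sqrt{xy(x)}+y(x)\big]\Big\}.$$

### Limits on Accuracy

The function that measures a buyer's ignorance also limits what he can be induced to spend.

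**Lemma 1:** *In any equilibrium, almost surely, buyer $n$ works only if $c_n\le J(\mu_n)$. This remains true if rewards may depend on the seller's true types.*

**Proof of Lemma 1:** Let $g$ attain $J(\mu_n)$. Instead of working, the buyer can draw a fake signal from $g$ and announce as if he had observed it. Condition on his information, the earlier play, and the whole path of types. His expected reward is then a function, with values in $[0,1]$, of the signal on which he bases his announcement. The function is the same whether that signal is real or fake. So faking lowers his reward by at most $d(g,f_{\theta_n})$. Given his information, this has mean $J(\mu_n)$, while faking saves $c_n$. ■

Next we measure how fast knowledge decays. Let

$$\rho_t=\sum_{u\ne t}Q_{tu}\,d(f_t,f_u),\qquad \rho=\min_t\rho_t\in(0,1].$$

For an integer $z\ge1$, let $a_t(z)=J(P^z(t,\cdot))$ and $a(z)=\min_t a_t(z)$.

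**Lemma 2:** *The function $a$ is nondecreasing, and $a_t(z)\ge\rho_t\varepsilon z(1-\varepsilon z)$ whenever $\varepsilon z\le1/2$. For any mechanism and any strategies,*

$$e_{n+z}\ge a(z)\Pr(\text{no buyer works at dates } n+1,\dots,n+z-1).\tag{1}$$

**Proof of Lemma 2:** Each row of $P^{z+1}$ is a mixture of rows of $P^z$, so concavity of $J$ gives monotonicity.

If $\mu_t\ge1/2$, the triangle inequality shows that $g=f_t$ attains $J(\mu)$. When $\varepsilon z\le1/2$, we have $P^z(t,t)\ge1/2$. Counting paths with a single change gives $P^z(t,u)\ge\varepsilon zQ_{tu}(1-\varepsilon z)$ for $u\ne t$. The bound on $a_t(z)$ follows.

Let $\mathcal G_n$ be generated by the types and signals through date $n$, together with all costs and all randomization at all dates. Play after date $n$ is determined by $\mathcal G_n$ until someone next works. Hence the event in (1) belongs to $\mathcal G_n$, and on that event $g_{n+z}$ is determined by $\mathcal G_n$. Given $\mathcal G_n$, the type $\theta_{n+z}$ has distribution $P^z(\theta_n,\cdot)$. This proves (1). ■

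These two facts yield both lower bounds.

**Proposition 1:** *(a) Every equilibrium of every open mechanism has $e\ge\rho B_{\rm open}/36$. (b) Every equilibrium of every mechanism has $e\ge\rho B_{\rm conf}/18$.*

**Proof of Proposition 1:** (a) Write $B=B_{\rm open}$. Taking $x=B/2$ in its definition gives $F(B/2)\le2\varepsilon/B$. Let $Y=\lceil B/(8\varepsilon)\rceil$. Then $\varepsilon Y\le1/2$, so $a(Y)\ge\rho B/16$.

Fix $n\ge1$ and consider the dates $n+1,\dots,n+Y-1$. By Lemma 1, a buyer $i$ who works has either $c_i\le B/2$ or $J(\mu_i)>B/2$. The probability that the first occurs at some date in the window is at most $(Y-1)2\varepsilon/B\le1/4$.

Let $D$ be the event that the second occurs in the window, and let $\tau$ be the first date at which it does. Because the mechanism is open, buyer $i$ knows both $g_n$ and whether $\tau=i$. Therefore

$$\frac B2\Pr(D)\le E\big[d(g_n,f_{\theta_\tau});D\big]\le e_n+\varepsilon(Y-1)\le e_n+\frac B8 .$$

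The middle inequality holds because the type changes during the window with probability at most $\varepsilon(Y-1)$. Now (1) gives

$$e_{n+Y}\ge\frac{\rho B}{16}\Big(\frac12-\frac{2e_n}{B}\Big).$$

Averaging over $n$ yields $e(1+\rho/8)\ge\rho B/32$, which proves (a).

(b) Write $B=B_{\rm conf}$. For each $x\in(0,1]$, either $\sqrt{xy(x)}\ge B/2$ or $y(x)\ge B/2$. Hence

$$F(x)\le\frac{4\varepsilon x}{B^2}+\frac{2\varepsilon}{B},$$

and this extends to $x=0$ by right continuity. By Lemma 1, buyer $i$ works with probability at most $EF(J(\mu_i))\le4\varepsilon e_i/B^2+2\varepsilon/B$.

Let $Y=\lceil B/(4\varepsilon)\rceil$, so that $a(Y)\ge\rho B/8$. Apply (1) with a union bound and average over $n$. This gives $e\ge(\rho B/8)(1/2-e/B)$, which proves (b). ■

### Rewards and Tests

Lemma 1 has a converse. We will score each buyer against a *verdict*, an estimate of the type formed from other buyers' reports. The announcement $\emptyset$ means that he has nothing to report.

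**Lemma 3:** *Let $\nu$ be a belief with full support, and let $0<j<J(\nu)$. There is an $\eta\in(0,1]$ with the following property. Let $v$ be a verdict that buyer $n$ cannot influence and that is independent of his signal given $\theta_n$ and his information. Suppose that, given his information and for some $\alpha\in(0,1]$,*

$$\Pr(v=u)\ge\alpha\nu_u\ \text{ for all }u,\qquad \Pr(v\ne\theta_n)\le\alpha\eta/3.\tag{2}$$

*Then there is a reward in $[0,1]$, based on his announcement and $v$, to which his unique best response is a threshold rule. If his cost is below a threshold, he works and announces his signal. Otherwise he does not work and announces $\emptyset$. The threshold exceeds $\alpha j$.*

**Proof of Lemma 3:** First suppose that the type has distribution $\nu$ and that announcement $s$ pays $w_0(s,u)\in[0,1]$ under type $u$. Honest reporting beats the best uninformed announcement by

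$$\min_g\sum_u\nu_u\sum_s\big(f_u(s)-g(s)\big)w_0(s,u).$$

By the minimax theorem, the maximum of this expression over $w_0$ is $J(\nu)$. Fix a maximizer.

Let $\nu^s$ be the posterior after signal $s$, and let $\nu^\emptyset=\nu$. These beliefs are distinct. For $s\in S\cup\{\emptyset\}$, let $s^*$ be a best announcement under $w_0$ at belief $\nu^s$. Define

$$w(s,u)=(1-\lambda)\,w_0(s^*,u)+\lambda\big(1-\tfrac12\|\nu^s-\mathbf 1_u\|_2^2\big)\in[0,1],$$

where $\mathbf 1_u$ is the point mass at $u$. The second term is a strictly proper scoring rule, so $s$ is the unique best announcement at belief $\nu^s$. Honest reporting beats $\emptyset$ by at least $(1-\lambda)J(\nu)$, which exceeds $j$ for small $\lambda>0$. There are finitely many pure plans. Hence, for some $\eta\in(0,1]$:

- after effort, honesty beats every other reporting rule by at least $\eta$;
- without effort, $\emptyset$ beats every other announcement by at least $\eta$;
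- honesty after effort beats $\emptyset$ by at least $j+\eta$, before costs.

Now pay the buyer $w(s,u)\,\alpha\nu_u/\Pr(v=u)$ when he announces $s$ and $v=u$. By (2), this lies in $[0,1]$. If his signal were drawn from $f_v$, every plan would earn exactly $\alpha$ times what it earned above. Drawing it from $f_{\theta_n}$ changes each plan's reward by at most $\alpha\eta/3$. All three comparisons survive, and the gain from effort exceeds $\alpha j$. If that gain is an atom of $F$, scale the reward down slightly so that it is not. ■

Verdicts are built as follows. Fix $\phi\in(0,1]$. If an invited buyer follows a threshold rule and works with probability $\phi'\ge\phi$, the center retains his report with probability $\phi/\phi'$. We call the result a *draw*. It is a signal from $f_{\theta_n}$ with probability $\phi$ and is blank otherwise. Its distribution does not depend on the exact threshold.

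Define

$$\xi=1-\max_{t\ne u}\sum_s\sqrt{f_t(s)f_u(s)}>0,\qquad R=\Big\lceil\frac{\ln 8T}{\xi\phi}\Big\rceil,\qquad L=\lceil\log_2(1/\varepsilon)\rceil+1,\qquad M=LR.$$

Thus $R\le K/\phi$ for a constant $K$ that depends only on $f$. A *round* consists of $R$ consecutive draws. Likelihoods are computed as if the type were constant.

A *poll* takes $M$ consecutive draws and returns a type of maximum likelihood.

A *test of $t$* takes up to $L$ rounds. It stops and returns $t$ after the first round at which $t$ has strictly the largest likelihood, given all of the test's draws so far. If there is no such round, it raises an *alarm*, runs a fresh poll, and returns that poll's result. A test lasts at most $2M$ dates.

**Lemma 4:** *Suppose the type is $u$ throughout. A poll returns $u$ with probability at least $1-\varepsilon^3$, even if one specified draw is omitted. A test of $u$ raises an alarm with probability at most $\varepsilon^3$, and its expected length is at most $3R$. A test of $t\ne u$ returns $u$ with probability at least $3/4$.*

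**Proof of Lemma 4:** Apply Markov's inequality to the square root of the likelihood ratio. After $i$ draws, a given rival is at least as likely as $u$ with probability at most $(1-\phi\xi)^i$. So after any fixed number of draws that is at least $rR$, with $r\ge1$, type $u$ fails to lead strictly with probability at most $8^{-r}$.

Since $8^{-(L-1)}\le\varepsilon^3$, the claims about polls and alarms follow. A test of $u$ has expected length at most $(8/7)R+\varepsilon^3M\le3R$. A test of $t\ne u$ fails to return $u$ with probability at most $\sum_{r\ge1}8^{-r}+\varepsilon^3<1/4$. ■

The type may in fact change during a poll. Given anything determined before the poll, and for any specified date within it,

$$\Pr(\text{the poll's result differs from the type at that date})\le\varepsilon M+\varepsilon^3\le2\varepsilon M.\tag{3}$$

This too holds with one draw omitted.

### The Mechanism

We now construct the confidential mechanism. Its only private message is an invitation to evaluate the seller.

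**Proposition 2:** *Fix $0<\bar x<J(p)$. There is a constant $C$, depending only on $Q$, $f$ and $\bar x$, with the following property. Let $0<x\le\bar x$, and suppose that $y=y(x)$ satisfies $yL^2\le1/C$. Then some budget-balanced mechanism has an equilibrium with*

$$e\le C\big(\sqrt{xy}+yL\big).$$

*Every invited buyer has a unique best response, and he reports honestly if he works. After an initial poll, each buyer is invited with probability at most $C\sqrt{y/x}$.*

*All equilibria in which the members of the initial poll behave as prescribed have the same distribution of reputations and payments. If the center can verify $\theta_0$, the initial poll can be dropped, and this distribution is the same in every equilibrium.*

**Proof of Proposition 2:** Set $\phi=F(x)$. Fix $j\in(\bar x,J(p))$ and let $\bar\alpha=\bar x/j<1$. Take $\eta$ from Lemma 3 with $\nu=p$. Let

$$\alpha=\max\{x/j,\ C_1yL^2\}.$$

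Let $H$ be the least multiple of four for which $\zeta:=\varepsilon H\ge C_2\sqrt{\alpha y}$.

We choose $C_2\ge1$ in Step 2, depending only on $K$, $q$ and $\bar\alpha$, and then choose $C_1\ge16$. Taking $C\ge C_1/\bar\alpha$ ensures that $\alpha\le\bar\alpha$. The definitions give

$$\zeta\le2C_2\sqrt{\alpha y},\qquad \frac MH\le\frac K{\sqrt{C_1}},\qquad \frac{L\zeta}{\alpha}\le\frac{2C_2}{\sqrt{C_1}}.$$

A large $C_1$ therefore makes $M/H$, $L\zeta/\alpha$, $L\zeta$, $\zeta$ and $\varepsilon M$ smaller than any prescribed constant. We use this freely.

*The rules.* The first $M$ buyers form a poll, with result $v_0$. Later dates are divided into blocks $k=1,2,\dots$ of length $H$.

During block $k$ the center runs one test of $v_{k-1}$, and the result is $v_k$. The test starts at a secret date, chosen uniformly from the first half of the block. It ends within the block because $2M\le H/2$. The center privately invites the buyers whom the test needs. It also invites some others, as specified in Step 2, and does not use their reports in the test. All invitations look alike.

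Throughout block $k\ge2$ the posted reputation is $f_{v_{k-2}}$. Before that it is a fixed forecast. Nothing else is published. Writing $V_k=(v_0,\dots,v_k)$, the public in block $k$ knows $V_{k-2}$, while the center also knows $v_{k-1}$.

Steps 1 and 2 assume that invited buyers supply draws. Step 3 shows that they do.

*Step 1: Verdicts are reliable, and every revision has probability of order $\zeta$.* Let $b_k$ be the probability, given $V_k$, that $v_k$ differs from the type at the last date of block $k$. Block 0 is the initial poll. We claim that, after every history,

$$b_k\le4\zeta,\qquad \Pr(v_k=u\mid V_{k-1})\ge q\zeta/64\quad\text{for all }u.\tag{4}$$

For $k=0$, inequality (3) gives $\Pr(v_0=u)\ge p_u/2$ and $b_0\le4\varepsilon M/\min_up_u$. Both claims follow because $\zeta$ and $M/H$ are small.

Suppose (4) holds for $k-1$. Condition on $V_{k-1}$ and write $t=v_{k-1}$. Let $G$ be the event that the type is $t$ at the end of block $k-1$ and throughout block $k$. Then $\Pr(G^c)\le5\zeta$. An alarm has probability at most $5\zeta+\varepsilon^3\le6\zeta$, so $\Pr(v_k=t)\ge1/2$.

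Suppose the test returns $t$ and the block ends with another type. Then either the type changed during the block, or a test of $t$ returned $t$ although the type was constant and different. The total probability is at most $\zeta+b_{k-1}/4\le2\zeta$. Hence $b_k\le4\zeta$ when $v_k=t$.

Now fix $u\ne t$. The test returns $u$ if the following four events occur. Each probability is conditional on the preceding events.

- The previous block ends with type $t$. This has probability at least $1/2$.
- The type moves to $u$ in the first quarter of the block and makes no other move in the block. This has probability at least $q\zeta/8$.
- The test starts in the second quarter. This has probability $1/2$.
- The test finds $u$. This has probability at least $1/2$.

Thus $\Pr(v_k=u)\ge q\zeta/64$.

The result $u$ can come only from the fresh poll after an alarm. By (3), the probability that $v_k=u$ but the type at the end of that poll is not $u$ is at most $6\zeta\cdot2\varepsilon M$. Given the poll's result, the type changes during the rest of the block with probability at most $\zeta$. So when $v_k=u$,

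$$b_k\le\zeta+\frac{12\,\zeta\varepsilon M}{q\zeta/64}=\zeta\Big(1+\frac{768M}{qH}\Big)\le4\zeta.$$

This proves (4).

*Step 2: Invitations.* Fix a date $n$ in block $k$ and condition on $V_{k-1}$. Call buyer $n$ *needed* if the test is running at his date. The starting date is uniform over $H/2$ dates and independent of the types. By Lemma 4 and the bound $2M$ on the test's length,

$$\Pr(\text{needed},G)\le\frac{6R}H,\qquad \Pr(\text{needed},G^c)\le5\zeta\cdot\frac{4M}H=\frac{20L\zeta R}H.\tag{5}$$

Hence he is needed with probability at most $7R/H$.

Let $\pi_u=\Pr(v_{k-1}=u\mid V_{k-2})$, with no conditioning when $k=1$. Put

$$\beta=\frac{7R}{(1-\bar\alpha)H},\qquad \iota_u=\beta\Big(1-\alpha+\frac{\alpha p_u}{\pi_u}\Big).$$

Then $\iota_u\ge7R/H$. Also, by (4),

$$\iota_u\le\beta+\frac{64\alpha\beta}{q\zeta}\le\beta+\frac{448K}{q(1-\bar\alpha)C_2^2}.$$

Choose $C_2$ so that the last term is at most $1/2$. Since $\beta$ is small, $\iota_u\le1$.

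When $v_{k-1}=u$, the center invites an unneeded buyer by an independent lottery. It sets the lottery so that his total probability of invitation, given $V_{k-1}$, is $\iota_u$. The lottery's own probability is at most $\iota_u$.

Given the public record, buyer $n$ is invited with probability $\sum_u\pi_u\iota_u=\beta$. By Bayes' rule, an invited buyer believes that $v_{k-1}$ has distribution

$$(1-\alpha)\pi+\alpha p\ \ge\ \alpha p.\tag{6}$$

The verdict is also reliable conditional on an invitation. By (5), when $v_{k-1}=u$,

$$\Pr(\theta_n\ne v_{k-1}\mid\text{invited},V_{k-1})\le\frac{20L\zeta R/H+5\zeta\iota_u}{\iota_u}\le8L\zeta\le\frac{\alpha\eta}3.\tag{7}$$

*Step 3: Incentives.* Score each member of the initial poll against that poll with his own draw omitted. If the others supply draws, (3) implies (2) with $\nu=p$ and with $\bar\alpha$ in place of $\alpha$. Lemma 3 gives him a threshold above $\bar\alpha j\ge x$. So he works with probability at least $\phi$ and supplies a draw.

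Score each invited buyer in block $k$ against $v_{k-1}$. Inequalities (6) and (7) give (2), so his threshold exceeds $\alpha j\ge x$. He too supplies a draw. Uninvited buyers receive no reward, and their announcements are ignored.

After the initial poll, the probabilities that matter to buyer $n$ involve only the behavior of earlier buyers. Induction on $n$ therefore justifies the assumption made in Steps 1 and 2. It also shows that each invited buyer's behavior is uniquely determined once the initial poll behaves as prescribed. If the center verifies $\theta_0$, it can set $v_0=\theta_0$, keep this private until block 2, and begin block 1 at date 1. The same induction then applies to every buyer.

*Step 4: Error and budget.* At any date in block $k\ge2$, the type differs from $v_{k-2}$ with probability at most $4\zeta+2\zeta$. Hence

$$e\le6\zeta\le12C_2\sqrt{\alpha y}\le C\big(\sqrt{xy}+yL\big).$$

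The invitation probability satisfies $\beta\le7Ky/((1-\bar\alpha)\zeta)\le C\sqrt{y/x}$.

To balance the budget, follow MRZ and charge each reward to a buyer who cannot affect it. Buyer $n$'s reward is charged to buyer $n+M$. It is determined before that buyer acts and is disclosed to him afterward. ■

### The Best Attainable Accuracy

We can now match both lower bounds. Let $e^*_{\rm open}$ be the infimum of the error over equilibria of open mechanisms. Let $e^*_{\rm conf}$ be the infimum over equilibria of all mechanisms.

**Proposition 3:** *(a) There is a constant $C$, depending only on $Q$ and $f$, such that for every $F$ and $\varepsilon$,*

$$\rho B_{\rm open}/36\le e^*_{\rm open}\le CL\,B_{\rm open}.$$

*(b) Suppose that $F(\bar x)>0$ for some $0<\bar x<J(p)$. There is a constant $C$, independent of $\varepsilon$, such that for all sufficiently small $\varepsilon$,*

$$\rho B_{\rm conf}/18\le e^*_{\rm conf}\le CL\,B_{\rm conf}.$$

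**Proof of Proposition 3:** The lower bounds are Proposition 1.

(a) Fix $x$ with $\phi=F(x)>0$ and write $y=y(x)$. It suffices to attain an error of order $x+yL$. Apply Lemma 3 with $\nu=p$ and $j=J(p)/2$, and let

$$\alpha=\max\{x/j,\ 6KyL/\eta\}.$$

If $\alpha>q/16$, there is nothing to prove, since every error is at most one. Otherwise let $h=\lceil4\alpha/(q\varepsilon)\rceil$, so that $\varepsilon h\le1/2$.

Start a publicly scheduled poll $h$ dates after the previous one ends, with the first at date $h$. When a poll returns $v$, post $f_v$ until the next poll ends.

At the start of a poll, each type has public probability at least $q\varepsilon h/2\ge2\alpha$. Score each member against the poll with his draw omitted. Since $2\varepsilon M\le\alpha\eta/3$, inequality (3) implies (2). The members therefore supply draws in equilibrium. The error is at most $2\varepsilon M+\varepsilon(h+M)=O(\alpha)$.

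(b) For $x>\bar x$,

$$\sqrt{xy(x)}+y(x)\ge\sqrt{\bar x\varepsilon}+\varepsilon\ge F(\bar x)\big[\sqrt{\bar xy(\bar x)}+y(\bar x)\big].$$

So restricting the infimum to $x\le\bar x$ loses at most a constant factor. The restricted infimum is $O(\sqrt\varepsilon)$. Any $x$ that comes within a factor of two of it has $y(x)L^2\to0$, and Proposition 2 applies. ■

The assumption in (b) is close to necessary. The first buyer who works with positive probability must hold belief $p$. If $F(J(p))=0$, Lemma 1 therefore implies that nobody ever works.

The table gives the orders of the two benchmarks as $\varepsilon\to0$.

| Costs | $B_{\rm open}$ | $B_{\rm conf}$ |
|---|---|---|
| All equal to $\delta\in(0,J(p))$ | $\delta$ | $\sqrt{\delta\varepsilon}$ |
| $F(x)\asymp x^\gamma$ near zero, $\gamma>1$ | $\varepsilon^{1/(1+\gamma)}$ | $\sqrt\varepsilon$ |
| $F(x)\asymp x^\gamma$ near zero, $0<\gamma\le1$ | $\varepsilon^{1/(1+\gamma)}$ | $\varepsilon^{1/(1+\gamma)}$ |
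| $F(0)>0$ | $\varepsilon$ | $\varepsilon$ |

Among power laws, confidentiality improves the exponent exactly when the supply of careful raters has elasticity above one. In the first two rows the term $yL$ in Proposition 2 is negligible, so $e^*_{\rm conf}$ has exactly the order shown.

### Common Costs

When all buyers have the same cost, the floor for open mechanisms can be located precisely. Let $e'$ be the long-run error of any forecast based on what the center knows when it sends each date's message. The center need not publish this forecast.

**Proposition 4:** *Suppose every buyer has cost $\delta>0$. For every $\varepsilon$, every equilibrium of every open mechanism satisfies*

$$e+e'\ge\delta-8\delta^2/\rho^2,\qquad\text{and hence}\qquad e\ge\delta/2-4\delta^2/\rho^2.$$

*If $\delta<J(p)$ and $\delta\le\rho/8$, then*

$$\limsup_{\varepsilon\to0}e^*_{\rm open}\le\delta/2+4\delta^2/\rho^2.$$

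**Proof of Proposition 4:** For the lower bound we may assume $\delta\le\rho^2/8$. Let $Y=\lfloor4\delta/(\rho\varepsilon)\rfloor$, so that $\varepsilon Y\le1/2$.

Call date $n$ *live* if $J(\mu_n)\ge\delta$. This event is public, and buyers work only at live dates. Let $\sigma_0=0$, and let $\sigma_1<\sigma_2<\cdots$ be the live dates. A *gap* consists of the dates $\sigma_k+1,\dots,\sigma_{k+1}$ and may be infinite. It is *short* if its length $\ell$ is at most $Y$, and *long* otherwise.

Condition on $\mathcal G_{\sigma_k}$ from Lemma 2, and write $t=\theta_{\sigma_k}$. The length of the gap and the center's forecasts within it are then determined, while the type follows the chain from $t$. So the center's expected error at the gap's $z$th date is at least $a_t(z)$.

*Long gaps.* For any integer $\ell'>Y$, the average of $a(1),\dots,a(\ell')$ is at least $\delta$. If $Y\ge1$, monotonicity bounds this average below by the average of the first $Y$ terms, which is at least $\rho\varepsilon(Y+1)/4\ge\delta$. If $Y=0$, then $a(1)\ge\rho\varepsilon/2\ge\delta$. Thus the center's own error averages at least $\delta$ over a long gap, or over any initial part of it longer than $Y$.

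*Short gaps.* Let $A$ be the event that date $n$ lies in a short gap with a given starting date and with last date $i$. Buyer $i$ knows $g_n$ and knows whether $A$ occurred. Since date $i$ is live on $A$,

$$\delta\Pr(A)\le E\big[d(g_n,f_{\theta_i});A\big]\le E\big[d(g_n,f_{\theta_n});A\big]+E\big[d(f_{\theta_n},f_{\theta_i});A\big].\tag{8}$$

Given $\mathcal G_{\sigma_k}$, each transition within a short gap moves $f_\theta$ by at most $\varepsilon(\rho_t+\varepsilon Y)$ in expectation. This is because the type has left $t$ with probability at most $\varepsilon Y$, and every $\rho_u\le1$. Summed over the dates of the gap, the last distance in (8) therefore has conditional mean at most

$$\varepsilon(\rho_t+\varepsilon Y)\,\ell(\ell-1)/2.$$

By Lemma 2, the center's total expected error over the same gap is at least $\rho_t\varepsilon(1-\varepsilon Y)\,\ell(\ell+1)/2$. The first quantity is at most $\kappa$ times the second, where

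$$\kappa=\frac{1+\varepsilon Y/\rho}{1-\varepsilon Y}\ge1.$$

Now sum over all gaps with $\sigma_k<N$, cutting them off at date $N+Y$. Short gaps are unaffected, and long gaps retain more than $Y$ dates. Writing $e_n'$ for the center's expected error at date $n$, we obtain

$$\delta N\le\sum_{n\le N+Y}(e_n+\kappa e'_n).$$

Hence $e+e'\ge\delta/\kappa\ge\delta(1-8\delta/\rho^2)$. Taking the center's forecast to be $g_n$ itself gives the bound on $e$.

For the upper bound, let $s_t=(\delta/\rho_t)(1+3\delta/\rho_t)$. Then $s_t<1/2$ and $\rho_ts_t(1-s_t)>\delta$. Let $\nu^{(t)}$ be row $t$ of $\exp(s_tQ)$. It has full support, and letting $\varepsilon\to0$ in Lemma 2 gives $J(\nu^{(t)})>\delta$.

Run a public poll at date 1, with $\phi=1$. After a poll returns $t$, post $f_t$ and start the next poll $\lceil s_t/\varepsilon\rceil$ dates later.

Every poll begins with each type having public probability bounded away from zero, uniformly in small $\varepsilon$. Since $\varepsilon M\to0$, inequality (3) shows that the posterior after result $t$ concentrates on $t$, uniformly over histories. The belief at the next poll therefore converges to $\nu^{(t)}$.

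Apply Lemma 3 with $\nu=\nu^{(t)}$, or with $\nu=p$ for the first poll. Take $j\in(\delta,J(\nu))$ and $\alpha=\delta/j<1$, and score each member against the poll with his draw omitted. For small $\varepsilon$, condition (2) holds, so all members work and report honestly.

At $z$ dates after result $t$, the expected error is at most $\varepsilon z(\rho_t+\varepsilon z)+o(1)$. Polls occupy a vanishing share of the time. In every cycle, the average expected error is therefore at most

$$\rho_ts_t/2+s_t^2+o(1)\le\delta/2+4\delta^2/\rho^2+o(1).$$

Cycle lengths are bounded for each $\varepsilon$ and are known when each cycle starts, so the same bound holds in the long run. ■

The first inequality says that an open system cannot keep both its public and itself well informed. The center can reduce its own error below the floor only by letting the public's error rise.

## 4 Alternative Approaches

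Three other remedies may seem easier than Proposition 2. We consider them for a common cost $\delta\in(0,J(p))$.

The first is to invite buyers privately but at random. Suppose that, given the public record, invitations are independent of the seller's current type. Then $\mu_n$ is still the public belief, which is the only consequence of openness that our proofs use. The floor remains. Privacy helps only when invitations carry information that the public lacks.

The second is to pay raters against the truth. Suppose an auditor who knows every $\theta_n$ sets the rewards but tells the center nothing. Lemmas 1 and 2 still hold, and so do all our lower bounds. The mechanisms of Section 3 meet those bounds, to the stated precision, with no auditor.

The third is to raise the stakes. By Proposition 1, an open system reaches an error of order $\sqrt\varepsilon$ only if $\delta=O(\sqrt\varepsilon)$. Its largest reward must then grow to at least the order of $1/\sqrt\varepsilon$ times the cost of an evaluation. The confidential mechanism keeps the largest reward fixed, and its average charge per buyer vanishes.

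It is also natural to ask what could be gained if buyers simply obeyed instructions. Let $r$ be the long-run fraction of buyers who work, defined as a limsup like $e$, and let $\varepsilon\le1/9$. Inequality (1) with $z=\lceil\varepsilon^{-1/2}\rceil$ gives $e\ge(\rho\sqrt\varepsilon/2)(1-r/\sqrt\varepsilon)$ for any behavior whatever. Hence $e+r\ge\rho\sqrt\varepsilon/2$. For fixed $\delta$, Proposition 2 makes both $e$ and $r$ of order $\sqrt\varepsilon$. Hidden effort, unverifiable reports, bounded rewards and budget balance together cost only a constant factor.

These results have limits. The center must know the model. Buyers must act alone and must not learn who else was invited. Without the single verification of $\theta_0$, the initial poll also has an uninformative equilibrium. We have not removed the logarithmic gap for general cost distributions, or found the best constant for confidential mechanisms.

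## 5 Conclusion

Scoring rules can make honest feedback a buyer's best response. When effort is costly and rewards are bounded, they can do so only for a buyer who has real doubts about the seller. An open system must let the whole public share those doubts before it can hire anyone. With a common cost of evaluation, its reputations therefore retain a fixed error however slowly quality changes.

A confidential system can concentrate the doubt on the few buyers it invites, by asking most often when it privately knows that the reputation is out of date. In the model studied here, this is enough to reach the best possible order of accuracy using only buyers' own reports.
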